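# A union bound for Uhlmann's theorem, with applications to sequential state learning and smooth entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autoregressive models generate a sample one symbol at a time, and their errors add like failure probabilities. Their quantum counterpart prepares one register at a time by Uhlmann's theorem. We determine how errors accumulate when the marginal on the first $k$ registers is known only to infidelity $\varepsilon_k$, and each register is committed before the next estimate arrives. Exact Uhlmann alignment is unstable: on the $n$-qubit W state it can output an orthogonal state although $\sum_k\varepsilon_k=O(\log n/n)$. A damped alignment achieves infidelity at most $4\sum_k\varepsilon_k$ in every finite dimension. If $\sum_k\varepsilon_k<1$, a heralded version achieves $\sum_k\varepsilon_k$, and this constant is optimal. A second rule keeps the measured relative entropy below $8\sum_k\varepsilon_k\ln(5d_k/\varepsilon_k)$ for local dimensions $d_k$, however large the total error. These bounds give chain rules for the smooth min-entropy, with summands in the fixed-marginal form. When the squared smoothing radii sum to less than one, the radii add in quadrature, which is optimal. At a small fixed radius and large $n$, the entropy loss has the optimal order.

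## I. Introduction

Many successful generative models learn a distribution one symbol at a time. An early mistake cannot be withdrawn, so errors might be expected to compound. Classically they do not. The squared Hellinger error of the whole sample is at most a constant times the sum of the errors of the steps. This inequality originates in Jayram's work on communication complexity [1] and is now a basic tool in sequential estimation and imitation learning [2, 3].

Quantum states can also be generated sequentially [4]. In the quantum sequential scattering model (QSSM) of Jing, Liu, Ren and Wang [5], layer $k$ is trained to reproduce the target's marginal on the first $k$ qubits and is then frozen. By Uhlmann's theorem [6], this succeeds when every marginal is matched exactly. The authors leave open a performance guarantee for truncated learning, where exact matching is impossible.

The general tool for inexact marginals is the triangle inequality. It adds amplitudes, so $n$ steps of infidelity $\varepsilon$ give a bound of order $n^2\varepsilon$, against $n\varepsilon$ classically. The same obstacle appears in one-shot information theory. Iterating the standard chain rule for smooth min-entropy [7] adds the smoothing radii linearly. Marwah and Dupuis [8] obtained a chain rule that remains useful at a fixed radius $\eta$ as $n$ grows, with a loss per site of order at least $\eta$.

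This work shows that the quadratic accumulation really occurs for exact Uhlmann alignment, and that a different rule removes it. The new rule replaces each isometry by a contraction and sets the rejected amplitude aside. Its analysis rests on a Pythagorean inequality for the Bures distance. We also reduce the loss per site in the chain rule to order $\eta^2\ln(d/\eta)$ and show that this order is optimal.

The closest analogue is Gao's union bound for sequences of projective measurements [9, 10], which has the same constant 4. There the operations are prescribed, whereas here they must be constructed from inconsistent estimates. The Hilbert-space step in our proof is the standard variational inequality for convex projections. Liu and Moitra [11] used convex projections to stabilize classical sequential sampling. Uhlmann theorems for other divergences [12, 13] treat a single extension towards an exactly known state. For large total error we use the auxiliary state and the Golden–Thompson argument of [8]. Our contribution there is a second-order estimate for one step, whose unconditional counterpart appears in work of Flammia and O'Donnell [14].

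Section II fixes notation, and Section III states the results. Section IV describes the damped model. Section V gives the counterexample and the matching lower bounds, and Section VI concludes. Proofs are in the appendices.

## II. Preliminaries

### A. Fidelity

All spaces are finite dimensional, and logarithms are natural unless marked otherwise. For positive semidefinite operators, the fidelity and the Bures distance are

$$F(\xi,\zeta)=\|\sqrt\xi\sqrt\zeta\|_1^2,\qquad b(\xi,\zeta)^2=\operatorname{Tr}\xi+\operatorname{Tr}\zeta-2\sqrt{F(\xi,\zeta)}.$$

We use the measured relative entropy in its variational form [15],

$$D_M(\rho\|\sigma)=\sup_{M>0}\big(\operatorname{Tr}\rho\ln M-\ln\operatorname{Tr}\sigma M\big).$$

### B. State learning from prefixes

The target $\rho$ is a pure or mixed state on $A_0A_1\cdots A_n$, and $d_k=\dim A_k$. The register $A_0$ holds side information and is trivial in the learning problem. Write $\rho_k$ for the marginal on $A_0\cdots A_k$. A prime denotes the partial trace over the last register, so $\rho_k'=\rho_{k-1}$.

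**Definition 1.** An *online rule* receives $\rho_0$ and outputs a state $\sigma_0$. At step $k$ it receives a state $\tau_k$ and a number $\varepsilon_k\in[0,1)$ with

$$F(\rho_k,\tau_k)\ge1-\varepsilon_k. \tag{1}$$

It must then output a state $\sigma_k$ with $\sigma_k'=\sigma_{k-1}$. A *heralded* rule also specifies an accepted part $0\le\omega_n\le\sigma_n$, which has probability $\operatorname{Tr}\omega_n$.

The condition $\sigma_k'=\sigma_{k-1}$ says that earlier layers are frozen. The estimates need not be consistent with each other, and they may be chosen by an adversary who knows the rule. Throughout,

$$s=\sum_{k=1}^n\varepsilon_k .$$

### C. Smooth min-entropy

The smooth min-entropy $H_{\min}^\eta(A|P)_\rho$ is the largest value of $-\ln\lambda$ for which

$$\tau\le\lambda\,\zeta_P\otimes I_A$$

holds with some state $\zeta_P$ and some $\tau\ge0$ satisfying $\operatorname{Tr}\tau\le1$ and $F(\rho,\tau)\ge1-\eta^2$.

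The fixed-marginal form $H_{\min}^{\downarrow,\eta}$ is defined with $\tau_P$ in place of $\zeta_P$. In that form $\tau$ may be normalized, so $H_{\min}^{\downarrow,\eta}\le H_{\min}^\eta$.

## III. Main Results

Our contributions are **(1)** a dimension-free union bound for sequential extension, **(2)** a bound for arbitrarily large total error, **(3)** chain rules for the smooth min-entropy in both regimes, and **(4)** examples showing that these chain rules are sharp and that exact alignment fails.

### A. A union bound for sequential extension

**Theorem 1.** *Assume (1). Algorithm 1 of Section IV is an online rule with $\sigma_0=\rho_0$ and the following guarantees.*

*(a) With parameter $c=2$,*
$$1-F(\rho,\sigma_n)\le4s.$$

*(b) With $c=1$ and $s<1$, the accepted part has probability $p\ge(1-\sqrt s)^2$, and*
$$1-F(\rho,\omega_n/p)\le s.$$

*(c) Suppose $A_0$ is trivial, the other registers are qubits, and every $\tau_k$ has rank at most $r$. Then both versions are realized by sequential layers of width $\lceil\log_2r\rceil+2$. One of these qubits is a flag that is measured after each layer.*

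This gives a guarantee for truncated learning. If $\tau_k$ is the normalized rank-$r$ truncation of $\rho_k$, then $\varepsilon_k$ is the discarded weight. Part (b) then has the form of the familiar truncation bound for matrix product states [16]. It continues to hold when the truncated marginals are replaced by arbitrary noisy estimates.

### B. Beyond small total error

Theorem 1 says nothing once $s\ge1$. For that regime, put

$$\Gamma=8\sum_{k=1}^n\varepsilon_k\ln\frac{5d_k}{\varepsilon_k}.$$

**Theorem 2.** *Assume (1), with $A_0$ trivial and every $\varepsilon_k>0$. There is an online rule with*
$$D_M(\rho\|\sigma_n)\le\Gamma,\qquad\text{and hence}\qquad F(\rho,\sigma_n)\ge e^{-\Gamma}.$$

We claim no bound on the width of this second rule.

### C. Chain rules for the smooth min-entropy

**Theorem 3.** *Let $\rho$ be any state on $A_0\cdots A_n$, let $\varepsilon_k\in[0,1)$, and put*
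$$h_k=H_{\min}^{\downarrow,\sqrt{\varepsilon_k}}(A_k|A_0\cdots A_{k-1})_\rho .$$

*(a) If $s<1/4$, then*
$$H_{\min}^{\downarrow,2\sqrt s}(A_1\cdots A_n|A_0)_\rho\ge\sum_kh_k.$$
*Moreover, a single state $\sigma$ with $\sigma_0=\rho_0$ and $F(\rho,\sigma)\ge1-4s$ satisfies $\sigma_k\le e^{-h_k}\sigma_{k-1}\otimes I$ for every $k$.*

*(b) If $s<1$, then*
$$H_{\min}^{\sqrt s}(A_1\cdots A_n|A_0)_\rho\ge\sum_kh_k-2\ln\frac1{1-\sqrt s}.$$

*(c) If every $\varepsilon_k>0$, then for every $\mu\in(0,1)$,*
$$H_{\min}^{\sqrt\mu}(A_1\cdots A_n|A_0)_\rho\ge\sum_kh_k-\frac{\Gamma+1}{\mu}-\ln\frac1{1-\mu}.$$

No independence or Markov condition is assumed. In (a) and (b), $n$ steps of radius $\eta$ combine to a radius of order $\sqrt n\,\eta$, with no loss per step. Appendix D explains how to replace the $h_k$ by ordinary smooth min-entropies.

## IV. Damped Sequential Scattering Model

Let $\omega\ge0$ act on a system $P$, the past, and let $\tau\ge0$ act on $PA$. Choose an operator $N$ on $P$ that minimizes

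$$\operatorname{Tr}\big[(I-N)\tau'(I-N)^\dagger\big]\qquad\text{subject to}\qquad N\tau'N^\dagger\le\omega. \tag{2}$$

The *damped extension* is $\mathcal D(\omega,\tau)=N\tau N^\dagger$. Appendix B shows that it is well defined. Its marginal on $P$ is at most $\omega$, and its rank is at most that of $\tau$. Its main property is the following.

**Proposition 4 (Pythagorean inequality).** *For every $\xi\ge0$ on $PA$,*
$$b\big(\xi,\mathcal D(\omega,\tau)\big)^2\le b(\xi',\omega)^2+b(\xi,\tau)^2. \tag{3}$$

The extension is computed without knowing $\xi$, yet (3) holds for all $\xi$ at once. The old error and the new error have no cross term.

**Algorithm 1** (parameter $c\in\{1,2\}$).

1. Set $\omega_0=\sigma_0=\rho_0$.
2. On receiving $(\tau_k,\varepsilon_k)$, set
$$\omega_k=\mathcal D\big(\omega_{k-1},\,c^2(1-\varepsilon_k)\tau_k\big).$$
3. Output
$$\sigma_k=\omega_k+(\sigma_{k-1}-\omega_k')\otimes I/d_k .$$

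The operator $\omega_k$ is the branch that has been accepted so far. A rejected branch is completed with maximally mixed registers and is never used again. Taking $c=2$ aims beyond the estimate, which penalizes rejection.

### A. Cost function evaluation

Let $z\in P\otimes M$ purify $\omega_{k-1}$, where $M$ is the memory register. Let $y\in P\otimes A_k\otimes M$ purify $c^2(1-\varepsilon_k)\tau_k$. Step 2 amounts to minimizing

$$\|(I\otimes C)z-y\|^2=\operatorname{Tr}(CSC^\dagger)-2\operatorname{Re}\operatorname{Tr}(CJ)+\|y\|^2 \tag{4}$$

over contractions $C:M\to A_k\otimes M$. Here $S=\operatorname{Tr}_P|z\rangle\langle z|$ and $J=\operatorname{Tr}_P|z\rangle\langle y|$.

This is a convex program in a $d_k\dim M\times\dim M$ matrix. If $y$ is given as a matrix product state, $S$ and $J$ are obtained by tensor contraction. Restricting $C$ to isometries makes the first term of (4) constant and recovers exact Uhlmann alignment.

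### B. Scattering layers

The $k$-th layer implements the isometry

$$C\otimes|\mathrm{accept}\rangle+|0\rangle_{A_k}\sqrt{I-C^\dagger C}\otimes|\mathrm{reject}\rangle \tag{5}$$

and measures the flag. After a rejection, $A_k$ and all later registers are replaced by maximally mixed states. The memory is discarded at the end.

## V. Examples

Call an online rule *greedy* if $\sigma_k$ maximizes $F(\sigma_k,\tau_k)$ among the extensions of $\sigma_{k-1}$. This is exact Uhlmann alignment. The triangle inequality gives $b(\rho,\sigma_n)\le2\sum_kb(\rho_k,\tau_k)$ when $\sigma_0=\rho_0$. On classical states the greedy rule copies the conditional distributions of $\tau_k$ and obeys a union bound [1, 2]. On quantum states it does not.

**Proposition 5.** *Let $n\ge6$ be even, and let $\rho$ be the W state. There are estimates of rank at most two, with $\varepsilon_1=0$ and $\varepsilon_k=4/(n(k-1))$ for $k\ge2$, on which the greedy rule has a unique output. That output is orthogonal to $\rho$.*

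Here $s\le4(1+\ln n)/n$. On the same estimates, Algorithm 1 has infidelity $O(\log n/n)$.

The failure comes from interference. The greedy rule keeps its earlier error coherent with the correct amplitude. A small perturbation along that error can then reverse the sign with which the next amplitude is added.

**Proposition 6.** *Let $d_k=d$ for $1\le k\le n$.*

*(a) Fix $\varepsilon_k>0$ with $s<1$. For every online rule there is an instance of (1) on which every $0\le\omega\le\sigma_n$ of trace $p>0$ satisfies*
$$\sqrt{F(\rho,\omega/p)}\le\sqrt{1-s}+(pd)^{-1/2}.$$

*(b) For the same $\varepsilon_k$ and any $\mu<s$, there is a state with*
$$H_{\min}^{\sqrt\mu}(A_1\cdots A_n|A_0)\le\sum_kh_k-\ln d+O_{\mu,s}(1).$$

*(c) Fix $d\ge2$, $\mu\le1/2$ and $\varepsilon_k=\varepsilon\in(0,\mu^2]$. There are states for which, as $n\to\infty$,*
$$H_{\min}^{\sqrt\mu}(A_1\cdots A_n|A_0)\le\sum_kh_k-\frac{n\varepsilon}{4\mu}\ln\frac d\varepsilon+o(n).$$

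Thus the constant in Theorem 1(b) is optimal among rules whose acceptance probability is bounded below independently of $d$. The radius in Theorem 3(b) is the smallest that allows a dimension-independent loss. In the range of part (c), the loss per site in Theorem 3(c) is optimal up to an absolute constant.

## VI. Conclusion and Discussion

Sequential quantum generation obeys a union bound like the classical one, provided that the generator may set amplitude aside. In the QSSM this costs one measured flag qubit. The same mechanism makes smoothing radii add in quadrature in the min-entropy chain rule.

Our results take the estimates $\tau_k$ as given and do not address the cost of obtaining them. They also do not analyze the Hilbert–Schmidt training cost used in [5]. The best constant in Theorem 1(a) lies between 1 and 4, and we have not determined it. It is also open whether the guarantee of Theorem 2 can be reached with narrow layers.

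---

# Supplementary Material

## Appendix A: Preliminaries in quantum information

We use the following standard facts.

**(F1)** Let $x$ purify $\xi$, with a purifying space at least as large as the system. By Uhlmann's theorem, $b(\xi,\zeta)$ is the minimum of $\|x-y\|$ over purifications $y$ of $\zeta$ in the same space. For purifications in any common space, $b(\xi,\zeta)\le\|x-y\|$.

**(F2)** Fidelity does not decrease under channels, and it is monotone in each argument for the operator order. For a state $\rho$, we have $F(\rho,\omega)\le\operatorname{Tr}\omega$. If also $\operatorname{Tr}\omega\le1$ and $T$ is a projector, then measuring $T$ gives
$$\sqrt{F(\rho,\omega)}\le\sqrt{1-\operatorname{Tr}\rho T}+\sqrt{\operatorname{Tr}\omega T}.$$

**(F3)** For states, $b(\rho,t\tau)^2=1+t-2\sqrt{tF(\rho,\tau)}$. The minimum over $t\ge0$ is $1-F(\rho,\tau)$. If $F(\rho,\tau)\ge1-\varepsilon$, then $b(\rho,(1-\varepsilon)\tau)^2\le\varepsilon$.

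**(F4)** *Multivariate Golden–Thompson inequality* [17]. Let $\beta_0(t)=\frac\pi2(\cosh\pi t+1)^{-1}$, a probability density on $\mathbb R$. For Hermitian $H_1,\dots,H_m$,
$$\ln\operatorname{Tr}e^{\sum_jH_j}\le\int\beta_0(t)\ln\Big\|\prod_je^{(1+it)H_j/2}\Big\|_2^2\,dt .$$

**(F5)** *Substate theorem* [18]. Let $\rho$ and $\sigma>0$ be states. Suppose that
$$\operatorname{Tr}(\rho T)\ln\frac{\operatorname{Tr}\rho T}{\operatorname{Tr}\sigma T}\le\gamma\qquad\text{for all }0\le T\le I.$$
Then for every $\mu\in(0,1)$ there is a state $\tilde\rho$ with $F(\rho,\tilde\rho)\ge1-\mu$ and $\tilde\rho\le e^{\gamma/\mu}\sigma/(1-\mu)$.

## Appendix B: Effectiveness of the damped model

**Lemma S1.** *Let $y\in P\otimes A\otimes R$ be any purification of $\tau$, and let*
$$K=\{v\in P\otimes A\otimes R:\operatorname{Tr}_{AR}|v\rangle\langle v|\le\omega\}.$$
*Then $K$ is compact and convex. Problem (2) has a minimizer. For every minimizer $N$, the vector $(N\otimes I)y$ is the point of $K$ nearest to $y$.*

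*Proof.* Identify vectors with matrices whose rows are indexed by $P$. Then $K=\{V:VV^\dagger\le\omega\}$. This set is closed and bounded. It is convex because it is defined by the conditions $\|V^\dagger u\|\le\langle u|\omega|u\rangle^{1/2}$ for all $u$.

Let $Y$ be the matrix of $y$, and let $Z$ be its unique nearest point in $K$. Put $\Pi=Y^+Y$, the orthogonal projector with $Y\Pi=Y$. Then $Z\Pi\in K$, and
$$\|Y-Z\Pi\|_2=\|(Y-Z)\Pi\|_2\le\|Y-Z\|_2.$$
Uniqueness gives $Z=Z\Pi=(ZY^+)Y$, so $Z$ has the form $NY$.

Since $YY^\dagger=\tau'$, the constraint in (2) says $NY\in K$, and the objective equals $\|Y-NY\|_2^2$. So the minimizers are exactly the $N$ with $NY=Z$. ∎

In particular, $\mathcal D(\omega,\tau)$ is the marginal of the nearest point. It does not depend on the choice of $N$.

**Proof of Proposition 4.** Take $\dim R\ge\dim(PA)$. By (F1), choose purifications $x$ of $\xi$ and $y$ of $\tau$ with $\|x-y\|=b(\xi,\tau)$.

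The vector $x$ also purifies $\xi'$. By (F1) again, there is a purification $v\in P\otimes A\otimes R$ of $\omega$ with $\|x-v\|=b(\xi',\omega)$. This vector lies in $K$.

Let $z$ be the point of $K$ nearest to $y$. Convexity gives $\operatorname{Re}\langle y-z,v-z\rangle\le0$. Therefore

$$\begin{aligned}
\|x-z\|^2&=\|x-v\|^2-\|v-z\|^2+2\operatorname{Re}\langle x-z,v-z\rangle\\
&\le\|x-v\|^2-\|v-z\|^2+2\operatorname{Re}\langle x-y,v-z\rangle\\
&\le\|x-v\|^2+\|x-y\|^2 .
\end{aligned}$$

By Lemma S1, $z$ purifies $\mathcal D(\omega,\tau)$. So the left side is at least $b(\xi,\mathcal D(\omega,\tau))^2$. ∎

**Proof of Theorem 1.** By induction, $\omega_k'\le\omega_{k-1}\le\sigma_{k-1}$. Hence $0\le\omega_k\le\sigma_k$ and $\sigma_k'=\sigma_{k-1}$, so Algorithm 1 is an online rule.

Apply Proposition 4 with $\xi=c^2\rho_k$. By (F3) and homogeneity,
$$b(c^2\rho_k,\omega_k)^2\le b(c^2\rho_{k-1},\omega_{k-1})^2+c^2\varepsilon_k.$$
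The initial value is $b(c^2\rho_0,\rho_0)^2=(c-1)^2$. Summing over $k$ gives

$$b(c^2\rho,\omega_n)^2\le(c-1)^2+c^2s. \tag{B1}$$

*(a)* Take $c=2$ and put $f=\sqrt{F(\rho,\omega_n)}\le1$. Since $\operatorname{Tr}\omega_n\ge f^2$, the left side of (B1) satisfies
$$4+\operatorname{Tr}\omega_n-4f\ge(2-f)^2\ge1+2(1-f).$$
Hence $2(1-f)\le4s$. Since $\sigma_n\ge\omega_n$,
$$1-F(\rho,\sigma_n)\le1-f^2\le2(1-f)\le4s.$$

*(b)* Take $c=1$, so that $b(\rho,\omega_n)^2\le s$. By (F2), $b(\rho,\omega_n)\ge1-\sqrt p$. This gives the bound on $p$. By (F3),
$$1-F(\rho,\omega_n/p)\le b(\rho,\omega_n)^2\le s.$$

*(c)* Let the memory have $\lceil\log_2r\rceil$ qubits. Suppose the accepted branch is a vector $z\in P\otimes M$ purifying $\omega_{k-1}$. This holds initially with $z=|0\rangle$.

The scaled estimate has rank at most $r$, so it has a purification in $P\otimes A_k\otimes M$. For matrices, $VV^\dagger\le ZZ^\dagger$ holds exactly when $V=ZC^{T}$ for a contraction $C$. The set $K$ of Lemma S1 is therefore $\{(I\otimes C)z:\|C\|\le1\}$.

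It follows that minimizing (4) produces a purification of $\omega_k$ with the same memory. The isometry (5) extends to a unitary on the memory, $A_k$ and the flag. Replacing rejected outputs by maximally mixed states gives step 3 of the algorithm. ∎

## Appendix C: Large total error

For a positive semidefinite $\xi$ on $PA$, put
$$S(\xi)=-\operatorname{Tr}\xi\ln\xi,\qquad f(\xi)=S(\xi)-S(\xi').$$
The conditional entropy $f$ is homogeneous of degree one and concave, hence superadditive. With $d=\dim A$, it satisfies $f(\xi)\ge-(\ln d)\operatorname{Tr}\xi$.

We write $D(\xi\|\zeta)=\operatorname{Tr}\xi(\ln\xi-\ln\zeta)$ and omit identity factors where they are clear.

**Lemma S2.** *Let $\rho$ be a state on $PA$ and let $0<\varepsilon<1$. Let $\tau\ge0$ satisfy $\operatorname{Tr}\tau\le1$ and $b(\rho,\tau)^2\le\varepsilon$. Define*
$$\kappa=\tfrac12\big(\tau'+I_P/\dim P\big),\qquad\hat\tau=\tau+\varepsilon\,\kappa\otimes I/d.$$
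*Then*
$$D(\rho\|\hat\tau)-D(\rho'\|\hat\tau')\le8\varepsilon\ln(5d/\varepsilon).$$

*Proof.* Define
$$B(\xi)=D(\xi\|\hat\tau)-D(\xi'\|\hat\tau')=\operatorname{Tr}\xi(\ln\hat\tau'-\ln\hat\tau)-f(\xi).$$
This function is homogeneous and subadditive, and $B(\hat\tau)=0$. It is nonnegative by data processing.

Since $\hat\tau'=\tau'+\varepsilon\kappa\le3\kappa$, we have $\hat\tau\ge\frac{\varepsilon}{3d}\hat\tau'\otimes I$. Operator monotonicity of the logarithm then gives

$$B(\xi)\le\ln(3d^2/\varepsilon)\operatorname{Tr}\xi. \tag{C1}$$

We have $\hat\tau\ge\tau$ and $\operatorname{Tr}\hat\tau\le\operatorname{Tr}\tau+\varepsilon$. By (F2), $b(\rho,\hat\tau)^2\le2\varepsilon$. Choose purifications $y$ of $\hat\tau$ and $y+v$ of $\rho$ in $P\otimes A\otimes R$, with
$$a=\|y\|^2\le1+\varepsilon,\qquad t=\|v\|^2\le2\varepsilon.$$

Let $\xi_\pm$ be the marginals of $y\pm v$ on $PA$, so that $\xi_+=\rho$. Let $\nu$ be the marginal of $v$. The cross terms cancel in the sum, so $\xi_++\xi_-=2\hat\tau+2\nu$. By subadditivity and (C1),

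$$B(\xi_++\xi_-)\le2B(\nu)\le4\varepsilon\ln(3d^2/\varepsilon). \tag{C2}$$

Now consider the normalized ensemble of the two vectors $y\pm v$, with classical label $X$. Its total weight before normalization is $2(a+t)$. Therefore

$$\begin{aligned}
B(\xi_+)+B(\xi_-)-B(\xi_++\xi_-)&=f(\xi_++\xi_-)-f(\xi_+)-f(\xi_-)\\
&=2(a+t)\,I(X{:}A|P).
\end{aligned}$$

We have $I(X{:}A|P)\le I(X{:}PAR)$. The members of the ensemble are pure, so $I(X{:}PAR)$ is the entropy of their average
$$\frac{|y\rangle\langle y|+|v\rangle\langle v|}{a+t}.$$
This entropy is at most the binary entropy of $t/(a+t)$. The difference above is thus at most

$$2a\ln(1+t/a)+2t\ln(1+a/t)\le4\varepsilon+4\varepsilon\ln(2/\varepsilon). \tag{C3}$$

For the last inequality, the left side increases in both $a$ and $t$, and $1+3\varepsilon\le4$.

Adding (C2) and (C3), and using $B(\xi_-)\ge0$, gives
$$B(\rho)\le4\varepsilon\ln(6e\,d^2/\varepsilon^2)\le8\varepsilon\ln(5d/\varepsilon).\qquad∎$$

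The next lemma uses the construction of Marwah and Dupuis [8].

**Lemma S3.** *Assume (1) with every $\varepsilon_k>0$, and let $\sigma_0>0$ be any state on $A_0$. There is an online rule starting from $\sigma_0$ such that $\sigma_n>0$ and*
$$D_M(\rho\|\sigma_n)\le D(\rho_0\|\sigma_0)+\Gamma.$$
*If $\tau_k\le\lambda_k\tau_k'\otimes I$, then also $\sigma_k\le\lambda_k\sigma_{k-1}\otimes I$.*

*Proof.* Let $\hat\tau_k>0$ be the operator of Lemma S2 built from $(1-\varepsilon_k)\tau_k$. The lemma applies by (F3). With $w=(1+it)/2$, define
$$G_0(t)=\sigma_0^{\,w},\qquad G_k(t)=G_{k-1}(t)\,(\hat\tau_k')^{-w}\,\hat\tau_k^{\,w},$$
and
$$\sigma_k=\int\beta_0(t)\,G_k(t)G_k(t)^\dagger\,dt.$$

Since $w+\bar w=1$,
$$G_kG_k^\dagger=N\hat\tau_kN^\dagger,\qquad N=G_{k-1}(\hat\tau_k')^{-w},\qquad N\hat\tau_k'N^\dagger=G_{k-1}G_{k-1}^\dagger.$$
The operator $N$ acts only on the past. Hence $\sigma_k'=\sigma_{k-1}$, and the rule is online. Every $G_k$ is invertible, so $\sigma_k>0$.

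Suppose $\tau_k\le\lambda_k\tau_k'\otimes I$. Taking traces gives $\lambda_k\ge1/d_k$. The added term in $\hat\tau_k$ therefore satisfies the same constraint, and so does $\hat\tau_k$. Conjugating by $N$ and integrating proves the last assertion.

For the entropy bound, put
$$L=\ln\sigma_0+\sum_k(\ln\hat\tau_k-\ln\hat\tau_k').$$
For every $M>0$, the Gibbs variational principle, (F4) and Jensen's inequality give

$$\begin{aligned}
\operatorname{Tr}\rho(\ln M+L)+S(\rho)&\le\ln\operatorname{Tr}e^{\ln M+L}\\
&\le\int\beta_0(t)\ln\|M^wG_n(t)\|_2^2\,dt\\
&\le\ln\operatorname{Tr}M\sigma_n .
\end{aligned}$$

Thus $D_M(\rho\|\sigma_n)\le-S(\rho)-\operatorname{Tr}\rho L$. The right side telescopes to
$$D(\rho_0\|\sigma_0)+\sum_k\big[D(\rho_k\|\hat\tau_k)-D(\rho_k'\|\hat\tau_k')\big].$$
By Lemma S2, the sum is at most $\Gamma$. ∎

**Proof of Theorem 2.** Apply Lemma S3 with $A_0$ trivial. For the fidelity, use Alberti's formula
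$$F(\rho,\sigma)=\inf_{M>0}\operatorname{Tr}(\rho M^{-1})\operatorname{Tr}(\sigma M).$$
Jensen's inequality gives $\operatorname{Tr}\rho M^{-1}\ge e^{-\operatorname{Tr}\rho\ln M}$. Hence $F\ge e^{-D_M}$. ∎

## Appendix D: Chain rules

**Proof of Theorem 3.** Put $\lambda_k=e^{-h_k}$ and $\Lambda=\prod_k\lambda_k$. By compactness, there are states $\tau_k$ satisfying (1) and
$$\tau_k\le\lambda_k\tau_k'\otimes I.$$
As above, $\lambda_k\ge1/d_k$.

Run Algorithm 1 on these states. Each $\omega_k$ is a multiple of $N\tau_kN^\dagger$, with $N$ acting on the past. Therefore

$$\omega_k\le\lambda_k\,\omega_k'\otimes I\le\lambda_k\,\omega_{k-1}\otimes I. \tag{D1}$$

*(a)* Take $c=2$. Using the first inequality of (D1) and $1/d_k\le\lambda_k$,
$$\sigma_k\le\lambda_k\,\omega_k'\otimes I+\lambda_k(\sigma_{k-1}-\omega_k')\otimes I=\lambda_k\,\sigma_{k-1}\otimes I.$$
Iterating gives $\sigma_n\le\Lambda\,\rho_0\otimes I$, and $\rho_0$ is the marginal of $\sigma_n$ on $A_0$. Theorem 1(a) supplies the fidelity bound.

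*(b)* Take $c=1$. Iterating (D1) gives $\omega_n/p\le(\Lambda/p)\,\rho_0\otimes I$. Theorem 1(b) bounds both the fidelity and $p$.

*(c)* Fix $\delta>0$, and choose a state $\sigma_0>0$ with $D(\rho_0\|\sigma_0)\le\delta$. Lemma S3 gives
$$\sigma_n\le\Lambda\,\sigma_0\otimes I,\qquad D_M(\rho\|\sigma_n)\le\Gamma+\delta.$$

For a nonzero test $0\le T\le I$, put $u=\operatorname{Tr}\rho T$ and $q=\operatorname{Tr}\sigma_nT$. Let $M=T/q+I-T$. Concavity of the logarithm gives $\ln M\ge T\ln(1/q)$, and $\operatorname{Tr}\sigma_nM\le2$. Hence
$$u\ln(u/q)\le u\ln(1/q)\le\Gamma+\delta+\ln2\le\Gamma+\delta+1.$$

By (F5), there is a state $\tilde\rho$ with $F(\rho,\tilde\rho)\ge1-\mu$ and
$$\tilde\rho\le\frac{e^{(\Gamma+\delta+1)/\mu}}{1-\mu}\,\Lambda\,\sigma_0\otimes I.$$
Letting $\delta\to0$ completes the proof. ∎

**Remark 1.** Ordinary smooth min-entropies can be used as summands, at the usual logarithmic price per step. For $\delta>0$ and $\varepsilon+\delta<1$,
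$$H_{\min}^{\downarrow,\sqrt{\varepsilon+\delta}}(A|P)\ge H_{\min}^{\sqrt\varepsilon}(A|P)-\ln\frac1{\delta(1-\varepsilon)}.$$

To see this, normalize an optimizer for the right side, whose trace is at least $1-\varepsilon$. This gives a state $\tau\le\lambda\zeta\otimes I$ with
$$1/d\le\lambda\le e^{-H_{\min}^{\sqrt\varepsilon}(A|P)}/(1-\varepsilon).$$
The state $\tilde\tau=(1-\delta)\tau+\delta\,\zeta\otimes I/d$ has fidelity at least $1-\varepsilon-\delta$ with the target. It satisfies $\tilde\tau\le\lambda\zeta\otimes I\le(\lambda/\delta)\,\tilde\tau'\otimes I$.

## Appendix E: Analysis of the examples

### 1. Failure of exact alignment

**Proof of Proposition 5.** Let $e_j$ denote the basis string with a single 1 in position $j$, on as many qubits as the context requires. Put
$$w_k=\sum_{j\le k}e_j,\qquad a_k=\sum_{j\le k}(-1)^{j-1}e_j.$$
Both vectors have squared norm $k$. Their inner product is 1 for odd $k$ and 0 for even $k$.

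For a vector $v$ in the one-excitation space with $\|v\|^2=k$, define the state
$$R_k(v)=(1-k/n)\,|0^k\rangle\langle0^k|+|v\rangle\langle v|/n.$$
The target is $w_n/\sqrt n$, and its marginals are $\rho_k=R_k(w_k)$.

*The estimates.* Set $\tau_1=\rho_1$. For $k\ge2$, abbreviate $w=w_{k-1}$ and $a=a_{k-1}$, and set
$$u=\begin{cases}w-2a/(k-1),&k\text{ even},\\[2pt] w\cos\theta+a\sin\theta\ \text{ with }\theta=1/(k-1),&k\text{ odd}.\end{cases}$$
In both cases,
$$\|u\|^2=k-1,\qquad\|u-w\|^2\le\frac4{k-1},\qquad\operatorname{sign}\langle u,a\rangle=(-1)^{k-1}.$$

Let $\tau_k=R_k(u\otimes|0\rangle+e_k)$. Put $\alpha^2=1-(k-1)/n>0$. A purification of $\tau_k$ is
$$y=\alpha\,|0^{k-1}\rangle\otimes s_0+n^{-1/2}\,u\otimes s_1,$$
where
$$s_0=\alpha^{-1}\big(\sqrt{1-k/n}\,|00\rangle+n^{-1/2}|11\rangle\big),\qquad s_1=|01\rangle$$
are orthonormal vectors of $A_k\otimes R$.

Replacing $u$ by $w$ gives a purification of $\rho_k$. Therefore
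$$1-F(\rho_k,\tau_k)\le b(\rho_k,\tau_k)^2\le\frac{\|u-w\|^2}n\le\frac4{n(k-1)}.$$

*The greedy output.* We show by induction that $\sigma_k=R_k(a_k)$. This is clear for $k=1$.

Enlarge $R$ if necessary. Every purification of every extension of $R_{k-1}(a)$ has the form
$$\alpha\,|0^{k-1}\rangle\otimes v_0+n^{-1/2}\,a\otimes v_1,$$
with $v_0,v_1$ orthonormal. The real part of its overlap with $y$ is
$$\alpha^2\operatorname{Re}\langle s_0,v_0\rangle+n^{-1}\langle u,a\rangle\operatorname{Re}\langle s_1,v_1\rangle.$$

This has the unique maximizer $v_0=s_0$, $v_1=(-1)^{k-1}s_1$. By Uhlmann's theorem, the unique greedy extension is
$$R_k\big((-1)^{k-1}a\otimes|0\rangle+e_k\big)=R_k(a_k).$$

The final output is the pure state $a_n/\sqrt n$. It is orthogonal to $w_n$ because $n$ is even. ∎

### 2. Sharpness of the bounds

**Proof of Proposition 6(a) and (b).** Fix symbols $y_1,\dots,y_n\in\{1,\dots,d\}$. Let $A_0$ hold a classical variable $J$ with
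$$\Pr[J=k]=\varepsilon_k\quad(k\ge1),\qquad\Pr[J=0]=1-s.$$
Given $J$, the registers $A_1,\dots,A_n$ are independent and uniform, except that $A_J=y_J$ when $J\ge1$.

Let $\tau_k$ be $\rho_k$ conditioned on $J\ne k$. Then $F(\rho_k,\tau_k)=1-\varepsilon_k$. Under $\tau_k$, the register $A_k$ is uniform and independent of the past, so $h_k=\ln d$.

Let $T$ be the projector onto the event "$J\ge1$ and $A_J=y_J$". It satisfies $\operatorname{Tr}\rho T=s$.

For (a), the estimates $\tau_1,\dots,\tau_k$ do not depend on $y_k$, so neither does $\sigma_k$. Averaging over the symbols shows that $\operatorname{Tr}\sigma_nT\le1/d$ for some choice of them. Apply (F2) to $\omega/p$.

For (b), suppose that $\omega\le e^\ell d^{-n}\zeta\otimes I$ for a state $\zeta$ on $A_0$, with $\operatorname{Tr}\omega\le1$ and $F(\rho,\omega)\ge1-\mu$. Then $\operatorname{Tr}\omega T\le e^\ell/d$. By (F2),
$$e^\ell\ge d\,\big(\sqrt{1-\mu}-\sqrt{1-s}\big)^2.$$
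Since $\sum_kh_k=n\ln d$, this is the claim. ∎

**Proof of Proposition 6(c).** Let $A_0$ consist of a classical flag and registers $B_1,\dots,B_n$ of dimension $d$. Put $\gamma=\varepsilon/(2\mu)$ and
$$|\theta\rangle=\sqrt{1-\gamma}\,|00\rangle+\sqrt{\frac\gamma{d-1}}\sum_{j=1}^{d-1}|jj\rangle.$$
With probability $2\mu$, the flag is 1 and every pair $A_kB_k$ is in the state $|\theta\rangle$. Otherwise the flag is 0 and every pair is in $|00\rangle$.

Projecting $A_k$ onto $|0\rangle$ succeeds with probability $1-\varepsilon$. The resulting state has fidelity at least $1-\varepsilon$ with $\rho_k$, and it is a product with $|0\rangle\langle0|$ on $A_k$. Hence $h_k\ge0$.

Let $E$ be the entanglement entropy of $\theta$. Since $\varepsilon\le\mu^2$,
$$E\ge\gamma\ln\frac{d-1}\gamma\ge\frac\varepsilon{4\mu}\ln\frac d\varepsilon.$$

Fix $\delta>0$. Let $v_n$ be the normalized part of $\theta^{\otimes n}$ whose squared Schmidt coefficients are at most $e^{-n(E-\delta)}$. By the law of large numbers, $\langle v_n,\theta^{\otimes n}\rangle\to1$. The projector
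$$T=|1\rangle\langle1|_{\mathrm{flag}}\otimes|v_n\rangle\langle v_n|$$
therefore satisfies $\operatorname{Tr}\rho T\to2\mu$.

Suppose $\omega\le\lambda\zeta\otimes I$ for a state $\zeta$ on $A_0$, with $\operatorname{Tr}\omega\le1$ and $F(\rho,\omega)\ge1-\mu$. For large $n$,
$$\operatorname{Tr}\omega T\le\lambda\,\big\|\operatorname{Tr}_{A_1\cdots A_n}|v_n\rangle\langle v_n|\big\|\le2\lambda e^{-n(E-\delta)}.$$
On the other hand, (F2) bounds $\operatorname{Tr}\omega T$ below by a positive constant depending only on $\mu$. Hence
$$-\ln\lambda\le-n(E-\delta)+O_\mu(1).$$
Since $\delta$ is arbitrary and $\sum_kh_k\ge0$, the claim follows. ∎
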